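# A $2^{n/4+o(n)}$ Algorithm for the Knapsack Problem with Real Coefficients in the Blum-Shub-Smale Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the Boolean Knapsack problem ($\mathrm{KP}_{\mathbf R}$) $a^Tx=1$, $x\in\{0,1\}^n$, with arbitrary positive real coefficients can be solved, and its solutions counted, with $2^{n/4+o(n)}$ operations in the Blum-Shub-Smale model. This is essentially the square root of the meet-in-the-middle bound, whose recent improvements have exponents above $0.48$. The algorithm is uniform and deterministic. It uses no rounding operation and no constants other than 0 and 1. If the least coefficient exceeds $1/(k+1)$, it takes $n^{k/4+O(\sqrt k)}$ operations. The bound $2^{n/4+o(n)}$ also holds for maximizing a real linear function over $\{0,1\}^n$ under a fixed number of real linear constraints.

The main step is an algorithm which solves 4SUM on $M$ integers of $M^{o(1)}$ bits with $M^{1+o(1)}$ operations. All these bounds rely on unit-cost multiplication of very long numbers. They are not bounds on bit complexity.

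## 1 Introduction

A machine in the sense of Blum, Shub and Smale [8] performs exact arithmetic and comparisons on real numbers at unit cost. A standard test problem for this model is the following.

($\mathrm{KP}_{\mathbf R}$) For positive reals $a_1,\dots,a_n$, determine whether $a^Tx=1$ has a solution $x\in\{0,1\}^n$.

The problem requires $\Omega(n^2)$ operations [7]. Brimkov and Dantchev [9] studied its dependence on the least coefficient $a_{\min}$. They showed that $\Omega(n\log n)$ operations are needed even when $a_{\min}\ge 1/3$, gave pseudopolynomial and approximation algorithms, and asked whether time $O(n^{2-\delta}f(1/a_{\min}))$ is attainable. Decision trees of polynomial depth exist [21, 17], but no fast uniform algorithm is known to follow from them.

The classical uniform algorithms [15, 26] take about $2^{n/2}$ steps. For integer inputs this exponent was lowered in 2026, in particular to $0.49$ by a randomized algorithm [22] (see also [20]). The best exponents in the preprints tabulated by Kim and Fan [18] are $0.48238$ with randomization and $0.4986298$ without it. These bounds carry over to real inputs by the method of Frank and Tardos [13, 12]. We know of no better earlier bound for $\mathrm{KP}_{\mathbf R}$.

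None of these algorithms exploits unit-cost multiplication of long numbers. Combined with integer division, such multiplication solves all problems in NP in polynomial time [25]. The Blum-Shub-Smale model has no integer division, and its power on discrete problems is poorly understood [2], although it is known to speed up shortest path computations [28].

We show that multiplication and comparison suffice to halve the classical exponent for $\mathrm{KP}_{\mathbf R}$. Let $Z$ be the number of subsets of $\{1,\dots,n\}$ with at most $1/a_{\min}$ elements, where $a_{\min}\le1$. We count the solutions deterministically with

$$Z^{1/4}\cdot 2^{O(\sqrt{\log Z\,\log n})}$$

operations (Theorem 3). This is always at most $2^{n/4+o(n)}$. Within the latter bound we also solve exactly the optimization problem which is approximated in [9] (Theorem 4). For the equation $a^Tx=b$ with positive integers of $n^{o(1)}$ bits and $b/a_{\min}<5$, we obtain time $n^{1+o(1)}$ (Corollary 1). The question of [9] remains open in general.

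The proof has two parts. In Section 3 we evaluate a shallow circuit of size $s$ on $K$ inputs with roughly $s+K$ operations, instead of $sK$. The starting point is the Merlin-Arthur protocol of Williams [27], in which a prover sends one univariate polynomial encoding all $K$ results. We observe that a real machine needs no prover. It can evaluate this polynomial at one huge integer and read the coefficients from the digits, as in Kronecker substitution.

In Section 4 we express the Knapsack problem as about $2^{n/4}$ evaluations of one shallow circuit of size about $2^{n/4}$. The division into subproblems by residues is the modular form of the Schroeppel-Shamir algorithm [16], also used in [6]. Each subproblem asks for the common elements of two lists. This is normally done by sorting, which is too deep for our purpose, so we construct a hashing network instead. For comparison, the protocols of Akmal *et al.* [1], which do have a prover, take time about $M$ for 3SUM and $2^{n/3}$ for Subset Sum.

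## 2 Model of Computation

A machine has one finite program and registers holding real numbers. As in [8, 9], each of the operations $+,-,*,/$ and each test $\le$ costs one unit. Our programs use only the constants 0 and 1. Memory is accessed at unit cost, through short addresses which the program assembles from bits. All work is counted, including work which does not touch the input. Logarithms are to base 2.

An integer may be kept in one register or *in binary*, as a list of bits. On binary data the usual discrete algorithms run with at most polylogarithmic overhead. In particular, interpolation and multipoint evaluation over a prime field $\mathbf F_P$, with degree and number of points at most $K$, cost $K(\log KP)^{O(1)}$ operations [14].

There is no floor function. However, an integer $0\le X<2^B$ held in a register can be converted to binary with $O(B)$ operations, by comparing it with decreasing powers of two and subtracting. Thus long numbers are cheap to multiply, but we pay for every bit that we read from them.

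## 3 Evaluating One Circuit on Many Inputs

By a *program* for an integer polynomial we mean a straight-line program with operations $+,-,*$ and constants $0,1$. Let $\|F\|$ be the sum of the absolute values of the coefficients of $F$. For an integer $D\ge1$, call $F$ *$D$-bounded* if $\deg F\le D$ and $\|F\|\le 2^D$. The norm is submultiplicative, so we have the following rule.

(B) Substituting $D_2$-bounded polynomials into a $D_1$-bounded polynomial gives a $2D_1D_2$-bounded polynomial.

**Lemma 1** *Let $D,K\ge2$ and $\kappa\ge1$. Given $D$, a program of length $s$ for a $D$-bounded polynomial $F\in\mathbf Z[y_1,\dots,y_\kappa]$, and $K$ points of $\{0,1\}^\kappa$, the values of $F$ at these points can be computed in binary with $(s+\kappa K)(D\log K)^{O(1)}$ operations.*

**Proof.** Denote the points by $y^{(0)},\dots,y^{(K-1)}$. Use a sieve to find the $D+2$ smallest primes above $K$. They have magnitude $O((K+D)\log(K+D))$. Since $|F(y^{(j)})|\le 2^D$, by Chinese remaindering it suffices to find the values modulo each such prime $P$.

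By interpolation modulo $P$, compute polynomials $u_1,\dots,u_\kappa\in\mathbf Z[X]$ of degree less than $K$, with coefficients in $[0,P)$, such that

$$u_i(j)\equiv y^{(j)}_i \pmod P,\qquad 0\le j<K.$$

Consider $G=F(u_1,\dots,u_\kappa)=\sum_e g_eX^e$ as a polynomial over $\mathbf Z$. Its degree is at most $DK$, and $\|G\|\le(2KP)^D$. Choose $\xi=2^B$ with $B=O(D\log KP)$ and $\xi/2>(2KP)^D$.

Compute each $u_i(\xi)$ in a single register by Horner's rule, and run the program for $F$ on these numbers. This produces $G(\xi)$ with $O(B+\kappa K+s)$ operations. The digits of

$$G(\xi)+\frac{\xi}{2}\sum_{e=0}^{DK}\xi^e$$

in base $\xi$ are the numbers $g_e+\xi/2$, since all of these lie strictly between $0$ and $\xi$. Converting this integer to binary costs $O(BDK)$ operations and gives every coefficient of $G$. Finally, multipoint evaluation modulo $P$ gives $G(j)\equiv F(y^{(j)})$ for all $j$. □

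We shall use small-bias sets [4]. For $f\ge1$ and $0<\varepsilon\le1/2$ one can list, in $(f/\varepsilon)^{O(1)}$ steps, a multiset $T(f,\varepsilon)$ of vectors in $\mathbf F_2^f$ with the following property. For every $z\ne0$, the average of $(-1)^{\tau^Tz}$ over $\tau\in T(f,\varepsilon)$ has absolute value at most $\varepsilon$. If $z_1,\dots,z_q$ are linearly independent, expanding $\prod_i\bigl(1+(-1)^{\tau^Tz_i}\bigr)/2$ gives

$$\Pr_\tau\left[\tau^Tz_1=\dots=\tau^Tz_q=0\right]\le 2^{-q}+(1-2^{-q})\,\varepsilon. \tag{1}$$

A *circuit* will consist of NOR and XOR gates, with unrestricted fan-out. Inputs count as gates of depth 0, and constants are gates of depth 1 without predecessors. The *size* is the number of gates and wires. Allowing AND, OR and NOT changes size and depth by only a constant factor.

A *statistic* of a circuit is an integer polynomial with one variable for each gate. Its value on an input is obtained by substituting the Boolean values of the gates.

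The next proof uses Razborov's polynomials [24] and modulus amplification [5]. Their combination with small-bias sets also appears in [11]. Here Lemma 1 itself is used to choose polynomials which make no error on the given inputs.

**Theorem 1** *Suppose we are given a circuit with $\kappa\ge1$ inputs, depth $d\ge1$ and fan-in at most $f$, and a program for a $D$-bounded statistic $W$. Let the size of the circuit and the length of the program be at most $s$, where $s,f,D\ge2$. Then the values of $W$ on $K\ge2$ given inputs can be computed deterministically with*

$$(s+\kappa K)\,(fD)^{O(1)}\,(\log sK)^{O(d)}$$

*operations.*

**Proof.** Put $m=\lceil 3\log sK\rceil$. For every gate $g$ we construct $F_g\in\mathbf Z[y_1,\dots,y_\kappa]$ whose parity at each of the $K$ points is the value of $g$. For an input, $F_g$ is the corresponding variable. For an XOR gate, it is the sum of the polynomials of the predecessors. For a NOR gate with predecessors $v_1,\dots,v_e$, it is

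$$F_g=\prod_{j=1}^m\Bigl(1-\sum_{q=1}^e\tau_{j,q}F_{v_q}\Bigr). \tag{2}$$

The 0/1 vectors $\tau_1,\dots,\tau_m\in T(f,1/2)$ will be chosen below, and are common to all gates of the same depth.

Each of these expressions is $m^2$-bounded as a polynomial in the predecessors. By (B), every $F_g$ is $(2m^2)^d$-bounded, whatever the choice of vectors. A program of length $O(ms)$ computes all of them. The same holds if the products at the last depth are left incomplete.

We first show how to evaluate a statistic on the parities of such polynomials. Let $\varphi(z)=3z^2-2z^3$, so that $1-\varphi(z)=(1-z)^2(1+2z)$. For $\beta\in\{0,1\}$, the congruence $z\equiv\beta\pmod{2^i}$ implies $\varphi(z)\equiv\beta\pmod{2^{2i}}$. Let $\Phi$ be the $\lceil\log(D+2)\rceil$-fold iterate of $\varphi$. It is $D^{O(1)}$-bounded by (B), and at every integer point

$$W\bigl((\Phi(F_g))_g\bigr)\equiv W\bigl((F_g\bmod 2)_g\bigr)\pmod{2^{D+2}}.$$

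The right side has absolute value at most $2^D$, so the congruence determines it. The left side is a $D^{O(1)}m^{O(d)}$-bounded polynomial with a program of length $O(s(m+\log D))$. Lemma 1 therefore gives the right side at all $K$ points with $(s+\kappa K)D^{O(1)}m^{O(d)}$ operations.

It remains to choose the vectors. Suppose the parities are correct at all depths below $i$. The XOR gates of depth $i$ are then correct too. For the NOR gates of depth $i$ we add the factors of (2) one at a time.

If such a gate has value 1 at a point, every factor is odd there. If it has value 0, call the pair (gate, point) *bad* as long as the partial product is odd. For a bad pair the vector of predecessor values is nonzero. By (1), at least a quarter of the choices of the next vector make the next factor even. Hence some choice removes at least a quarter of all bad pairs.

The number of bad pairs differs by a constant from the number of pairs with an odd partial product. The latter number is the sum over the $K$ points of an $m$-bounded statistic, namely the sum of the variables of the NOR gates of depth $i$. We compute it for every candidate vector by the method above, and keep a minimizing one. After $m$ choices no bad pair remains, because $(3/4)^msK<1$.

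The construction uses $dm\,f^{O(1)}$ evaluations of statistics. One more evaluation gives $W$. □

The cost is exponential in the depth. For an almost linear bound we therefore need circuits of depth $o(\log s/\log\log s)$.

## 4 Algorithms for $\mathrm{KP}_{\mathbf R}$

We first treat four lists of integers, and then reduce the problems with real coefficients to this case.

### 4.1 Four Lists of Integers

Fix $\ell\ge2$. A *slot* in a circuit consists of a flag bit and a *key* of $\ell+1$ bits, which we also regard as a vector over $\mathbf F_2$. The slot is *active* if its flag is 1. A group of slots *represents* a set $X$ if its active slots hold precisely the elements of $X$, each once.

Repetitions in a group can be removed in constant depth and polynomial size: deactivate every slot whose key occurs in an earlier active slot. The first lemma reduces the number of slots when there are few distinct keys.

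**Lemma 2** *For all $\sigma,\lambda\ge1$ one can construct, in $(\sigma\lambda\ell)^{O(1)}$ steps, a constant-depth circuit with $\sigma$ input slots and at most $4\lambda^2(\ell+1)^2$ output slots with the following property. If the set $X$ of active input keys has at most $\lambda$ elements, then the output represents $X$.*

**Proof.** Take a field $\mathbf F$ of characteristic 2 with $\lambda(\ell+1)\le|\mathbf F|<2\lambda(\ell+1)$. Read a key $x$ as a polynomial over $\mathbf F_2$ of degree at most $\ell$. For fixed $\theta\in\mathbf F$ the map $x\mapsto x(\theta)$ is linear over $\mathbf F_2$, so one layer of XOR gates computes it.

Create an output slot for each $(\theta,\eta)\in\mathbf F^2$. Its key is the bitwise OR of the active input keys satisfying $x(\theta)=\eta$. It is active if there is such a key and no two such keys differ. These conditions have constant-depth circuits of polynomial size.

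Every active output key lies in $X$. Conversely, two distinct keys agree at no more than $\ell$ points of $\mathbf F$. Since $(\lambda-1)\ell<|\mathbf F|$, each $x\in X$ has a point $\theta$ at which it differs from all other elements of $X$. The slot $(\theta,x(\theta))$ then holds $x$ and is active. Finally, remove repetitions. □

The second lemma shows that a short list of linear forms suffices to split sets evenly.

**Lemma 3** *Let $t\ge3$ and $X\subseteq\mathbf F_2^{\ell+1}$. For $\tau$ uniform in $T(\ell+1,2^{-t})$, put $X_\beta=\{x\in X:\tau^Tx=\beta\}$. Then*

$$\mathbf E\bigl(|X_0|^t+|X_1|^t\bigr)\le 2^{2-t}|X|^t+2^{2t^2}.$$

**Proof.** The left side is the expected number of tuples in $X^t$ on which $\tau$ is constant. It is at most $|X|^t$, so we may assume $|X|\ge2^{2t}$.

In an affinely dependent tuple, some $i$th entry lies in the affine hull of the preceding entries, and this hull has at most $2^{i-2}$ points. Hence there are at most $2^t|X|^{t-1}\le2^{-t}|X|^t$ dependent tuples. On an affinely independent tuple, $\tau$ is constant with probability at most $2^{1-t}+2^{-t}$, by (1) applied to the $t-1$ differences from the first entry. The two contributions total at most $2^{2-t}|X|^t$. □

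We can now prove the central result.

**Theorem 2** *Let $M\ge2$ and $\ell\ge\max(2,\log M)$. Given four lists $A_1,\dots,A_4$, each of at most $M$ integers from $[0,2^\ell)$, the number of ways to choose one entry $\alpha_i$ from each list so that*

$$\alpha_1+\alpha_2=\alpha_3+\alpha_4 \tag{3}$$

*can be computed deterministically with $M\,\ell^{O(1)}\,2^{O(\sqrt{\log M\log\ell})}$ operations.*

**Proof.** For a sufficiently large absolute integer constant $C$, put

$$\rho=\bigl\lceil\sqrt{\log M\log\ell}\,\bigr\rceil+C\lceil\log\ell\rceil,\qquad R=2^\rho .$$

We must prove the bound $MR^{O(1)}$. Note that $\rho=O(\ell)$ and $\log M\le\rho^2$, and that

$$\ell^{O(j)}=R^{O(1)}\quad\text{whenever } j=O(1+(\log M)/\rho). \tag{4}$$

After sorting, regard each $A_i$ as a set whose elements have multiplicities at most $M$. If one of the sets is empty, the answer is 0.

*Step 1: choosing a modulus.* We reduce to the case where each $A_i$ has distinct residues modulo a common number $p$ with $2\le p\le MR^{O(1)}$. As in [10], the modulus is built greedily from small primes.

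Let $\pi_i(p)$ count the ordered pairs of distinct elements of $A_i$ which are congruent modulo $p$. Put $\Pi(p)=\sum_i\pi_i(p)/|A_i|$, so that $\Pi(1)\le4M$. The interval $(R,2R]$ contains at least $c_0R/\rho$ primes, for an absolute constant $0<c_0\le1$. A nonzero difference of two elements is divisible by at most $\ell/\rho$ of them. By averaging, one of these primes $q$ satisfies

$$\Pi(pq)\le\Pi(p)/\gamma,\qquad\text{where }\gamma=c_0R/\ell\ge\sqrt R .$$

We find the best $q$ by sorting the residues for each candidate.

Starting from $p=1$, perform this step at least once, and repeat until $\Pi(p)\le1/R$. At most $j=\lceil\log(4MR)/\log\gamma\rceil$ steps are needed. By (4),

$$p\le(2R)^j=\gamma^j(2\ell/c_0)^j\le MR^{O(1)}.$$

Let $A_i''$ consist of the elements which share a residue with another element of $A_i$, and let $A_i'=A_i\setminus A_i''$. Then $|A_i''|\le\pi_i(p)\le|A_i|/R$. The product $A_1\times\dots\times A_4$ is the disjoint union of $A_1'\times\dots\times A_4'$, which has the desired property, and the four products

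$$A_1'\times\dots\times A_{i-1}'\times A_i''\times A_{i+1}\times\dots\times A_4,\qquad 1\le i\le 4 .$$

Treat these four recursively, keeping $M,\ell,R$ fixed. Each recursive call divides the product of the four sizes by at least $R$. The recursion therefore has depth at most $1+4(\log M)/\rho$, and by (4) it produces $R^{O(1)}$ instances. It suffices to solve one instance with distinct residues.

*Step 2: generating the sums with a given residue.* Put $L=\lceil(\log p)/\rho\rceil$ and $N=R^L$. Then $p\le N\le MR^{O(1)}$, and $L$ satisfies the condition in (4). We construct a circuit whose input is a residue $r\in\{0,\dots,p-1\}$, written with $\rho L$ bits. The four sets are wired into the circuit as tables indexed by residues. A table entry contains a presence bit, the element and its multiplicity.

For each residue $i$ we produce an *initial slot*. Its key is $\alpha_1+\alpha_2$, where $\alpha_1\in A_1$ has residue $i$ and $\alpha_2\in A_2$ has residue $r-i$. The slot is inactive if either element is missing. Its *weight* is the product of the two multiplicities, which we regard as a quadratic polynomial in their bits.

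To bring the required entries of $A_2$ into position, write $r=\sum_{j<L}r_jR^j$ with $0\le r_j<R$. Let $U_0[i]$ be the entry of $A_2$ for residue $-i$, and put

$$U_{j+1}[i]=U_j[(i-r_jR^j)\bmod p].$$

Then $U_L[i]$ is the entry for $r-i$. Each stage consists of $p$ selectors with $R$ alternatives, and has constant depth. Addition of two $\ell$-bit numbers has constant depth and size $\ell^{O(1)}$, by the carry look-ahead formula.

Add inactive slots to reach $N$ slots, and index them by the words of length $L$ over $[R]=\{0,\dots,R-1\}$. These slots form the *left side*. The *right side* is built in the same way from $A_3,A_4$. We must now match equal keys on the two sides.

*Step 3: bringing equal keys together.* We route the keys by their hash values through a butterfly network of radix $R$, merging equal keys on the way. Routing with such merging is familiar from shared memory simulation [23]. For the loads produced by linear hash functions, see [3].

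We shall choose linear maps $h_1,\dots,h_L:\mathbf F_2^{\ell+1}\to\mathbf F_2^\rho$, the same for both sides and all $r$. Identify $\mathbf F_2^\rho$ with $[R]$. Fix $r$ and a side. For $u\in[R]^{L-j}$ and $v\in[R]^j$, let $X(u,v)$ be the set of keys $x$ such that

- $x$ occurs in an active initial slot whose index begins with $u$, and
- $(h_1(x),\dots,h_j(x))=v$.

These are the $N$ sets of *level* $j$. For $u\in[R]^{L-j-1}$, $v\in[R]^j$ and $c\in[R]$, we have

$$X(u,vc)=\{x\in Y(u,v):h_{j+1}(x)=c\},\qquad Y(u,v)=\bigcup_{e\in[R]}X(ue,v). \tag{5}$$

Put

$$t=\max\bigl(3,\lceil\sqrt{\log N}\rceil\bigr),\qquad \lambda=2^{5t+1},\qquad \sigma=4\lambda^2(\ell+1)^2,\qquad E=2N^2\,2^{2t^2}.$$

Since $t=O(\rho)$, both $\lambda$ and $\sigma$ are $R^{O(1)}$. Let $\Psi_j$ be the sum of $|X(u,v)|^t$ over all sets of level $j$, both sides and all $r$. We choose the maps so that

$$\Psi_{j+1}\le R\,\Psi_j+2E. \tag{6}$$

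We have $\Psi_0\le2N^2\le E$. Thus, once (6) has been achieved at all levels below $j$,

$$\Psi_j\le3R^jE\le6N^3\,2^{2t^2}\le6\cdot2^{5t^2}<\lambda^t. \tag{7}$$

Every set of level $j$ then has at most $\lambda$ elements, on every input $r$.

Suppose that $h_1,\dots,h_j$ have been chosen and that each set of level $j$ is represented by a group of at most $\sigma$ slots. For $j=0$ the initial slots do this. Put the $R$ groups in (5) side by side and remove repetitions. This represents $Y(u,v)$ by at most $R\sigma$ slots.

Now choose the $\rho$ coordinates of $h_{j+1}$ one at a time from $T(\ell+1,2^{-t})$. The first $i$ coordinates split each $Y(u,v)$ into $2^i$ classes. Let $\Psi^{(i)}$ be the sum of the $t$th powers of the sizes of all these classes, over both sides and all $r$. It has at most $2N^2$ terms. Convexity gives $\Psi^{(0)}\le R^{t-1}\Psi_j$, and $\Psi^{(\rho)}=\Psi_{j+1}$. By Lemma 3, a choice of the next coordinate which minimizes $\Psi^{(i+1)}$ satisfies

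$$\Psi^{(i+1)}\le2^{2-t}\Psi^{(i)}+E .$$

Since $t\ge3$, these choices give $\Psi_{j+1}\le R^{2-t}R^{t-1}\Psi_j+2E$, which is (6).

The minimizing choice is found with Theorem 1. For each candidate, temporarily add gates which state that a given slot is active and that its key belongs to a given class. This takes constant additional depth. The size of a class is a sum of at most $R\sigma$ such gates. Hence $\Psi^{(i+1)}$ is the sum, over the $p$ inputs $r$, of a statistic of degree $t$ and norm at most $2N(R\sigma)^t$. This statistic is $\ell^{O(1)}$-bounded.

Once $h_{j+1}$ is fixed, make one copy of the group for $Y(u,v)$ for each $c\in[R]$. In it, deactivate the slots whose keys have $h_{j+1}(x)\ne c$, and apply Lemma 2. By (7), the result represents $X(u,vc)$ with at most $\sigma$ slots. Thus each level adds constant depth and size $NR^{O(1)}$.

*Step 4: counting.* For slots $o,o'$, let $\mathrm{eq}(o,o')$ be a gate which states that both are active and have equal keys. We add these gates for the pairs used below. The weights $w_o$ of initial slots have already been defined. For a slot $o$ in the group for $X(u,vc)$, define the polynomial

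$$w_o=\sum_{o'}\mathrm{eq}(o,o')\,w_{o'},$$

where $o'$ ranges over the groups for $X(ue,v)$, $e\in[R]$.

Every group holds each of its keys exactly once. By induction, an active slot with key $x$ in the group for $X(u,v)$ therefore carries the total weight of the active initial slots with key $x$ whose indices begin with $u$. At level $L$ the word $u$ is empty, and equal keys on the two sides lie in groups with the same $v$. Put

$$W=\sum_{v\in[R]^L}\ \sum_{o,o'}\mathrm{eq}(o,o')\,w_o\,w_{o'},$$

where $o$ and $o'$ range over the left and right groups for $v$, respectively. On input $r$, this statistic counts the solutions of (3), with multiplicities, whose common sum is congruent to $r$. The answer is the sum of its $p$ values.

The degree of $W$ is $O(L)$. Its norm is at most $N\sigma^2(R\sigma)^{2L}2^{O(\ell)}$, which is $2^{O(\ell)}$ because $(R\sigma)^L=N^{O(1)}$ and $\log N=O(\ell)$. So $W$ is $O(\ell)$-bounded.

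*Step 5: the cost.* All circuits and programs above have size $s=MR^{O(1)}$ and can be written down with $MR^{O(1)}$ operations. The circuits have depth $O(L)$. Their fan-in is $R^{O(1)}$, since they are assembled from pieces of size $R^{O(1)}$. We evaluate them on $K=p$ inputs, and $\log sK=O(\ell)$. By (4), each application of Theorem 1 costs

$$MR^{O(1)}\ell^{O(L)}=MR^{O(1)}.$$

There are $L\rho\,(\ell2^t)^{O(1)}+1=R^{O(1)}$ applications. □

Theorem 2 also applies to an equation $S_1+S_2+S_3+S_4=b$, where each $S_i$ ranges over a list of signed integers. Indeed, for a large enough shift $H$, this is an equation of the form (3) in nonnegative integers:

$$(H+S_1)+(H+S_2)=(H+b-S_3)+(H-S_4).$$

For integers of $M^{o(1)}$ bits the cost is $M^{1+o(1)}$. This is optimal up to the $o(1)$, since the lists must be read.

**Corollary 1** *Fix $k\ge1$. Let $a_1,\dots,a_n,b$ be positive integers of $n^{o(1)}$ bits with $b/a_{\min}<k+1$. Then the solutions $x\in\{0,1\}^n$ of $a^Tx=b$ can be counted with $n^{\lceil k/4\rceil+o(1)}$ operations.*

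**Proof.** Convert the input to binary. A solution has $j\le k$ ones, and corresponds to $j!$ ordered tuples of distinct indices. Apply inclusion-exclusion to the possible equalities between positions in a tuple. This expresses the number of such tuples as a fixed integer combination of the numbers of solutions of equations

$$c_1a_{i_1}+\dots+c_ea_{i_e}=b,$$

where $e\le k$, $1\le c_1,\dots,c_e\le k$, and the indices are unrestricted. Divide the $e$ terms into four parts of at most $\lceil k/4\rceil$ terms each. List all sums for each part, using the list $(0)$ for an empty part. Now apply Theorem 2 with $M=n^{\lceil k/4\rceil}$ and $\ell=n^{o(1)}$. □

### 4.2 Exact Algorithm for Real Coefficients

The following lemma is due to Frank and Tardos [13]. Its validity for real inputs is checked in [12]. We recall the proof to show that no floor function is needed.

**Lemma 4** *Given $w\in\mathbf R^d$, one can compute with $d^{O(1)}$ operations a vector $\bar w\in\mathbf Z^d$, in binary and with entries of $O(d^3)$ bits, such that $\operatorname{sign}\bar w^Tz=\operatorname{sign}w^Tz$ for all $z\in\{-1,0,1\}^d$.*

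**Proof.** If $w=0$, return 0. Otherwise scale so that $\|w\|_\infty=1$. Put $Q=2^{d^2}(4d)^d$, and find by bisection a rational vector $w'$ with $\|w-w'\|_\infty\le1/(4dQ)$. The simultaneous approximation algorithm of [19] finds in polynomial time an integer $1\le q\le Q$ and a vector $u\in\mathbf Z^d$ with $\|qw'-u\|_\infty\le1/(4d)$.

The vector $\hat w=qw-u$ satisfies $\|\hat w\|_\infty\le1/(2d)$. It vanishes wherever $w_i\in\{0,\pm1\}$, so its support is smaller than that of $w$. Also $|\hat w^Tz|\le1/2$. Hence $w^Tz$ has the sign of $u^Tz$ if this integer is nonzero, and the sign of $\hat w^Tz$ otherwise.

Recursively compute an integer vector $v$ for $\hat w$, and return $(\|v\|_1+1)u+v$. There are at most $d$ rounds, and each adds $O(d^2)$ bits. □

If $a_{\min}>1$, then $\mathrm{KP}_{\mathbf R}$ has no solution. In the remaining case we have the following result.

**Theorem 3** *Let $n\ge2$, and let $a_1,\dots,a_n$ be positive reals with $a_{\min}\le1$. Put*

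$$k=\min\bigl(n,\lfloor1/a_{\min}\rfloor\bigr),\qquad Z=\sum_{j=0}^k\binom nj .$$

*A deterministic machine counts the solutions of $\mathrm{KP}_{\mathbf R}$, and finds one if it exists, with $Z^{1/4}\,2^{O(\sqrt{\log Z\log n})}$ operations. This number is at most $2^{n/4+O(\sqrt{n\log n})}$, and also at most $n^{k/4+O(\sqrt k)}$. All implied constants are absolute.*

**Proof.** The number $k$ is found with $O(n)$ operations, and every solution has at most $k$ ones. Apply Lemma 4 to $(a_1,\dots,a_n,1)$. This gives an equation $\bar a^Tx=\bar b$ with the same Boolean solutions and with integers of $O(n^3)$ bits.

For a binary word $y$ of length $e$ with $j$ ones, put $\nu(y)=\binom ej$. For words of length less than $n$, appending a letter multiplies $\nu$ by a factor between 1 and $n$. Moreover, $\nu(yy')\ge\nu(y)\nu(y')$.

Cut each word $x$ of length $n$ with at most $k$ ones into four blocks. Each of the first three blocks is the shortest prefix of the remaining word with $\nu\ge Z^{1/4}$, or the whole remaining word if there is no such prefix. The fourth block is what is left.

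The first three blocks have $\nu\le nZ^{1/4}$. If the fourth is nonempty, each of the first three has $\nu\ge Z^{1/4}$. Since $\nu(x)\le Z$, the fourth then has $\nu\le Z^{1/4}$.

The *type* of $x$ records the length and the number of ones of each block. There are at most $(n+1)^8$ types. For a fixed type, the cutting rule imposes a separate condition on each of the first three blocks: no proper prefix has $\nu\ge Z^{1/4}$, and either the block has $\nu\ge Z^{1/4}$ or all later blocks have length zero. The words of one type therefore form a Cartesian product of four sets of blocks.

We discard the types in which some block has $\nu>nZ^{1/4}$, as they do not occur. For any other type, each of the four sets has at most $nZ^{1/4}$ members and can be listed with $n^{O(1)}Z^{1/4}$ operations. Replace every block by its contribution to $\bar a^Tx$, and apply Theorem 2 with $M=\lceil nZ^{1/4}\rceil$ and $\ell=\Theta(n^3)$. Summing over the types counts each solution once.

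If some type has a positive count, repeatedly halve one of its lists, keeping a half with a positive count. After $O(\log M)$ further calls this gives a solution.

The total cost is $n^{O(1)}Z^{1/4}2^{O(\sqrt{\log Z\log n})}$. Since $Z>n$, the last factor absorbs the first. The two special forms follow from $Z\le2^n$ and $Z\le(n+1)^k\le3n^k$. □

Unlike the pseudopolynomial bound of [9], this bound does not depend on the gaps between subset sums.

### 4.3 Optimization Algorithms

Since Theorem 2 counts solutions, it can also handle inequalities, by the usual device of comparing binary prefixes.

**Theorem 4** *Fix $m$. Given $m$ linear inequalities and a linear objective function in $n$ variables, all with real coefficients, one can count the feasible points of $\{0,1\}^n$, and find an optimal one if any exists, with $2^{n/4+O(\sqrt{n\log n})}$ operations. The same bound holds for minimizing $|a^Tx-1|$ over $\{0,1\}^n$.*

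**Proof.** Apply Lemma 4 to each inequality, including its right side, and to the objective. The feasible set is unchanged. So is the order of the objective values, because a difference of two Boolean vectors lies in $\{-1,0,1\}^n$. All data are now integers of $O(n^3)$ bits.

Binary search on the objective value adds one inequality, and fixing the variables one at a time recovers an optimal point. Thus it suffices to count the solutions of a fixed number of integer inequalities.

Divide the variables into four blocks of at most $\lceil n/4\rceil$ each. After shifting, an inequality reads $S_1+S_2+S_3+S_4\le b$, where $S_i$ depends only on block $i$ and all five numbers lie in $[0,2^\ell)$, with $\ell=O(n^3)$. Put

$$\Delta_j=\sum_{i=1}^4\lfloor S_i/2^j\rfloor-\lfloor b/2^j\rfloor .$$

These floors merely delete bits from numbers given in binary. We have $\Delta_\ell=0$ and $-1\le\Delta_j-2\Delta_{j+1}\le4$. Hence $\Delta_{j+1}\ge1$ implies $\Delta_j\ge1$, while $\Delta_{j+1}\le-2$ implies $\Delta_j\le0$. The inequality fails when $\Delta_0\ge1$, and this happens exactly when there is an index $0\le j<\ell$ with

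$$\Delta_{j+1}\in\{-1,0\},\qquad\Delta_j\in\{1,2,3,4\}.$$

Such an index is unique. So the indicator function of the inequality is 1 minus the sum of $8\ell$ indicator functions of pairs of equations. In each equation, a sum of four terms, one for each block, is set equal to a constant.

Multiply these expressions over all inequalities. The required count becomes a signed sum of the solution counts of $n^{O(1)}$ systems, each with a bounded number of such equations. Combine the equations of a system into one by multiplying them by $1,H,H^2,\dots$ and adding. If the integer $H=2^{O(\ell)}$ exceeds every possible absolute difference between the two sides of an equation, the solution set is unchanged. Theorem 2 now applies with $M=2^{\lceil n/4\rceil}$ and integers of $O(n^3)$ bits.

To minimize $|a^Tx-1|$, maximize $a^Tx$ subject to $a^Tx\le1$, minimize it subject to $a^Tx\ge1$, and take the better of the points found. □

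The case $m=1$ is the usual 0/1 Knapsack problem with real weights and real profits.

## 5 Concluding Remarks

The only step which uses the full strength of the model is the evaluation at $\xi$ in Lemma 1. For the general Knapsack problem the numbers formed there have exponentially many bits, so no improvement follows for Turing machines or word RAMs. We see no way to apply the speedup twice, since extracting the digits of a long number is not a computation of low degree.

The exponent in Theorem 3 still grows with $1/a_{\min}$, so it does not settle whether time $O(n^{2-\delta}f(1/a_{\min}))$ is possible [9]. Corollary 1 gives almost linear time for $b/a_{\min}<5$, but only for integers of $n^{o(1)}$ bits. For arbitrary real inputs, the polynomial cost of Lemma 4 dominates in this range. Can $\mathrm{KP}_{\mathbf R}$ with $a_{\min}>1/5$ be solved with $n^{1+o(1)}$ operations? This would nearly match the lower bound of [9].

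It would also be interesting to know whether the algorithms of [20, 22] can be arranged as repeated evaluations of a shallow circuit. Theorem 1 might then give an exponent below $1/4$.
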